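# Generalized Fused-Lasso without Adaptive Weights: Graphs on Which Every Design Fails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Adaptive Generalized Fused-Lasso has oracle properties on every graph. We ask on which graphs its weights could be chosen without looking at the response, even if the design can be chosen as well. Suppose that the graph has as an induced minor two vertices joined by three internally disjoint paths of length at least four, as does every grid with both sides at least five. We prove that in the Gaussian linear model, for every sample size, every design and all fixed weights, there is a signal whose signed pattern is missed by the whole two-parameter regularization path with probability at least 1/2. Conversely, every cactus graph admits a design and fixed weights under which each pattern is recovered with probability tending to one. Together with a known theorem on graph minors, this shows that a connected graph on which all patterns can be recovered is quasi-isometric to a cactus, with universal constants. For signals without zero coefficients, we obtain exact thresholds for theta graphs and for the number of edges of a triangle-free graph. An asymptotic version of the lower bound holds in logistic regression, under a slightly stronger condition on the graph, with bounded covariates and a bounded ratio of tuning parameters.

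## 1 Introduction

Penalized regression is often used to find the structure of a coefficient vector as well as its value. The Lasso recovers the signs of the coefficients only under an irrepresentable condition (Zhao and Yu, 2006; Zou, 2006). There are two ways around this condition. One can compute weights from a first estimate, as in the Adaptive Lasso of Zou (2006). Or, when the experiment can be planned, one can choose a good design: with orthogonal covariates the plain Lasso recovers every sign vector.

The Fused-Lasso (Tibshirani et al., 2005) and its extension to graphs (Höfling et al., 2010) also penalize differences between neighboring coefficients. Viallon et al. (2013) showed that the first way remains open. For fixed dimension, in linear and logistic regression, their Theorem 3 gives oracle properties with adaptive weights, on every graph and for every regular design. Their Proposition 2 shows that unit weights with tuning parameters of order at most $\sqrt n$ do not recover the support consistently. This leaves room for larger tuning parameters, other fixed weights and better designs. Their simulations make the question a practical one: at moderate sample sizes, refitting an unweighted estimate did about as well as using adaptive weights.

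For a given design and a given signal, the relevant irrepresentable condition is well understood (Lee et al., 2013; Vaiter et al., 2014; Graczyk et al., 2023). It can fail under the identity design, both on the chain (Qian and Jia, 2012) and on other graphs (Bach, 2011; Sharpnack et al., 2012). On the chain the failure can be repaired. Qian and Jia (2012) do so by preconditioning, which changes the design, and Hejný et al. (2024) do so with concave fixed weights. To our knowledge, none of the existing negative results excludes all designs and all fixed weights at once.

In this work we show that there are graphs on which no such repair exists, and we describe the large-scale shape of those on which one does. Section 2 sets the notation. Section 3 gives the lower bounds, the constructions showing that their thresholds are exact, and the resulting description in terms of cactus graphs. Section 4 applies these results to lattices and to the graphs considered by Viallon et al. (2013). Proofs are in the Appendix.

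## 2 The Generalized Fused-Lasso with fixed weights

### 2.1 Models and loss functions

Let $x_1,\dots,x_n\in\mathbb R^p$ be non-random and set $z_i=(1,x_i^T)^T$. Let $X$ and $Z$ be the matrices with rows $x_i^T$ and $z_i^T$. The unknown parameter is $\beta^*=(\beta_0^*,\dots,\beta_p^*)^T$. The linear model and its loss are
$$Y=Z\beta^*+\sigma\epsilon,\qquad J(\beta)=\tfrac12\|Y-Z\beta\|^2,$$
with $\sigma>0$. In the logistic model the $Y_i$ are independent Bernoulli variables with means $1/(1+e^{-z_i^T\beta^*})$, and $J$ is the negative log-likelihood.

### 2.2 Penalty and patterns

Let $G=(V,E)$ be a simple graph on $V=\{1,\dots,p\}$. We minimize $J+\mathrm{pen}$, where
$$\mathrm{pen}(\beta)=\lambda_1\sum_{j\in V}a_j|\beta_j|+\lambda_2\sum_{j\ell\in E}w_{j\ell}|\beta_j-\beta_\ell|. \tag{1}$$
The weights $a_j\ge0$ and $w_{j\ell}>0$ are *fixed*: they may depend on the graph and on the design, but not on $Y$.

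The *pattern* of $\beta$ consists of the signs, in $\{-1,0,1\}$, of the $\beta_j$ for $j\in V$ and of the $\beta_j-\beta_\ell$ for $j\ell\in E$. We say that $\beta$ has *full support* if $\beta_j\neq0$ for all $j\in V$. Let $L(\beta)\subset\mathbb R^{p+1}$ be the subspace of vectors that vanish at each $j\in V$ with $\beta_j=0$ and are constant across each edge with $\beta_j=\beta_\ell$. The *relaxed* estimator minimizes $J$ over $L(\hat\beta)$, where $\hat\beta$ is the penalized estimate (Meinshausen, 2007; Viallon et al., 2013).

Our lower bounds concern the event
$$\mathcal R=\{\text{for some }\lambda_1,\lambda_2\ge0,\text{ minimizers exist and all have the pattern of }\beta^*\}.$$
They therefore apply to every tuning rule, including BIC and cross-validation.

We call $G$ *recoverable* if, in the linear model with independent standard Gaussian errors, some sequence of designs and fixed weights gives $P(\mathcal R)\to1$ for every $\beta^*$.

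### 2.3 Some families of graphs

A graph $H$ is an *induced minor* of $G$ if there are disjoint connected sets $V_h\subset V$, one for each vertex $h$ of $H$, such that $G$ has an edge between $V_h$ and $V_{h'}$ exactly when $hh'$ is an edge of $H$.

For $q\ge3$ and $m_1,\dots,m_q\ge2$, the *theta graph* $\Theta(m_1,\dots,m_q)$ consists of two vertices joined by $q$ internally disjoint paths with $m_1,\dots,m_q$ edges.

A *cactus* is a connected graph in which each edge lies on at most one cycle. Trees and cycles are examples.

We call $H$ an *obstruction* if one of the following holds.

- **O1** $H=\Theta(m_1,\dots,m_q)$ with $\sum_i 1/(m_i-1)\le q-2$.
- **O2** $H$ is triangle-free, with $k\ge2$ vertices and at least $2k-2$ edges.

The obstruction is *strict* if $\sum_i1/(m_i-1)<q-2$ in O1, or if there are at least $2k-1$ edges in O2. For instance, $\Theta(4,4,4)$ and $K_{3,4}$ are obstructions, while $\Theta(4,4,5)$ and $K_{4,4}$ are strict ones.

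## 3 Theoretical results

Our first result is non-asymptotic and makes no assumption on the design. In particular, it allows $p>n$.

**Theorem 1.** *Suppose that $G$ has an obstruction with $k$ vertices as an induced minor. Consider the linear model, where $\epsilon$ has a density and the same law as $-\epsilon$. For every $n$, every design, all fixed weights and every $\rho>0$, there is a vector $\beta^*$ with $\beta_0^*=0$ and $\beta_j^*\in\{\pm\rho,\pm2\rho,\dots,\pm(k+2)\rho\}$ for $j\in V$ such that*
$$P(\mathcal R)\le 1/2 .$$

The signal may depend on the design and on the weights, but it belongs to a finite set. Along any sequence of designs and weights, one member of this set thus has $\liminf P(\mathcal R)\le1/2$, and $G$ is not recoverable. Since $\rho$ is arbitrary, a large signal-to-noise ratio does not help. Since the errors may be correlated, no invertible preconditioner helps either.

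A consistent estimate that finds the fused edges of a full-support signal also finds its pattern, with probability tending to one. Theorem 1 therefore rules out consistent selection of the fused edges, for all signals, by any tuning rule that keeps $\hat\beta$ consistent. Relaxation does not change the selected model, so it cannot replace the adaptive weights in Theorem 3 of Viallon et al. (2013).

The last step of the proof, which produces the constant 1/2, is the usual symmetry argument (Wainwright, 2009; Graczyk et al., 2023). The new step is to average over signals that share the same fused groups, in such a way that the design cancels.

For the asymptotic results we use the following conditions.

- **A1** The $\epsilon_i$ are independent and identically distributed, with mean 0 and variance 1.
- **A2** The columns of $X$ are centered and $X^TX/n\to C$, a positive definite matrix.
- **AL** The $z_i$ are uniformly bounded and $Z^TZ/n\to\Sigma$, a positive definite matrix.

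**Theorem 2.** *Suppose that $G$ has a strict obstruction as an induced minor. Consider the logistic model under AL, with weights that do not depend on $n$. Fix $K<\infty$, and let $\mathcal R_K$ be the event $\mathcal R$ with the tuning parameters restricted to $\lambda_1\le K\lambda_2$. Then there is a full-support $\beta^*$ with $\limsup_n P(\mathcal R_K)\le1/2$.*

We now turn to positive results. Given weights, define a matrix $C_{a,w}$ by
$$v^TC_{a,w}v=\sum_{j\in V}a_jv_j^2+\sum_{j\ell\in E}w_{j\ell}(v_j-v_\ell)^2,\qquad v\in\mathbb R^p. \tag{2}$$
This choice extends to graphs the idea of Qian and Jia (2012), who make the successive differences on a chain orthogonal.

**Theorem 3.** *Let $G$ be a cactus. There are positive weights $a,w$ with the following property. In the linear model under A1 and A2 with $C=C_{a,w}$, take $\lambda_1=\lambda_2=\lambda_n$, where $\lambda_n/\sqrt n\to\infty$ and $\lambda_n/n\to0$. Then, for every $\beta^*$, with probability tending to one, $\hat\beta$ has the pattern of $\beta^*$ and the relaxed estimator equals the least-squares estimator on $L(\beta^*)$.*

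The signals in Theorem 1 have full support. For such signals, neither O1 nor O2 can be weakened.

**Proposition 4.** *With suitable weights $a_j\ge 0$ and $w_{j\ell}>0$, the conclusion of Theorem 3 holds for every full-support $\beta^*$ on the following graphs:*

1. *every $\Theta(m_1,\dots,m_q)$ with $\sum_i1/(m_i-1)>q-2$;*
2. *for each $k\ge6$, some triangle-free graph with $k$ vertices and $2k-3$ edges.*

For three paths with $m_1\le m_2\le m_3$, all full-support signals can thus be recovered under some design exactly when $(m_1,m_2,m_3)$ is one of
$$(2,m_2,m_3),\quad(3,3,m_3),\quad(3,4,4),\quad(3,4,5),\quad(3,4,6).$$

To state our last result, call a map $f$ from the vertices of $G$ to those of $G'$ a *$K$-quasi-isometry* if every vertex of $G'$ is within distance $K$ of its image and
$$K^{-1}d_G(j,\ell)-K\le d_{G'}(f(j),f(\ell))\le K\,d_G(j,\ell)+K\quad\text{for all }j,\ell .$$

**Corollary 5.**

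1. *Every cactus is recoverable. There is a universal constant $K_0$ such that every connected recoverable graph has a $K_0$-quasi-isometry to a cactus.*
2. *A graph obtained from a connected graph by replacing each edge with a path of length at least four is recoverable if and only if it is a cactus.*

The first statement describes recoverable graphs at large scale only. Cliques, which have diameter one, contain no obstruction, whereas $K_{3,4}$ is an obstruction of diameter two.

## 4 Application to some usual graphs

**Lattices.** In the $5\times5$ grid, contract the first column and the last column, keep the inner vertices of rows 1, 3 and 5, and delete the rest. The result is $\Theta(4,4,4)$. Theorem 1 therefore applies to every grid with both sides at least five, and to every higher-dimensional lattice containing one. The $5\times6$ grid gives $\Theta(5,5,5)$, to which Theorem 2 also applies.

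**Affiliation graphs.** In the simulations of Viallon et al. (2013), the vertices fall into two classes. Edges appear with probability $\theta$ within classes and $1-\theta$ between them. For $\theta=0$ their graphs are $K_{12,12}$ and $K_{6,18}$, which contain an induced $K_{4,4}$. For fixed $0<\theta<1$, split the larger class into disjoint sets of eight vertices. These sets induce $K_{4,4}$ independently, each with the same positive probability. Both lower bounds therefore apply with probability tending to one as $p$ grows. They concern the worst signal on the graph, which need not be the simulated one.

**Joint modeling.** Suppose that strata are formed by crossing two ordered factors with at least five levels each, such as age class and dose, and that the effects of a covariate are fused across neighboring strata. The penalty graph then contains an induced $5\times5$ grid. The proof of Theorem 1 is unchanged if the common intercept is removed. In the linear model, no allocation of subjects to strata and no choice of covariates can then make fixed weights recover every pattern.

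## 5 Discussion

The oracle theorem of Viallon et al. (2013) holds on all graphs, and our results show that this generality requires weights that depend on the response. For the Lasso, a well-planned experiment is an alternative to adaptivity. For the Generalized Fused-Lasso on a connected graph, this alternative exists only if the graph looks like a cactus at large scale.

The designs in our positive results are built for the graph, and the weights in Theorem 3 may be very unequal. These results mark the limit of the lower bounds and are not practical recommendations. The lower bounds concern exact recovery and say nothing about prediction. We do not know the exact list of recoverable graphs, nor whether the restriction $\lambda_1\le K\lambda_2$ in Theorem 2 can be removed.

## 6 Appendix

### 6.1 Two lemmas on mean flows

We use standard facts on electrical networks, with weights acting as conductances. One of them is Foster's (1949) theorem: in a network with $k$ vertices and $c$ components, the effective resistances $R_e$ across the edges satisfy $\sum_e w_eR_e=k-c$. We write $w(U,U')$ for the total weight of the edges between $U$ and $U'$.

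**Lemma 6.** *Let $H$ be an obstruction with $k$ vertices and positive edge weights. There are a connected vertex set $S$, a set $U$ with $\emptyset\ne U\subsetneq S$, and a random vector $b\in\{1,\dots,k\}^{V(H)}$ such that:*

1. *for each edge $hh'$, we have $b_h=b_{h'}$ if and only if $h,h'\in S$;*
2. *the flow $F_{hh'}=w_{hh'}\,\mathbb E\,\mathrm{sign}(b_h-b_{h'})$ is conserved at every vertex outside $S$;*
3. *the net flow into $U$ is at least $w(U,S\setminus U)$, and is strictly larger if $H$ is strict.*

*Proof.* Only the order of the entries of $b$ matters, so we may construct a real vector and then pass to ranks.

*Case O1.* Let $x,y$ be the two ends, let $\mu_i$ be the smallest weight on path $i$, and set $c_i=1-2/m_i$. We claim that some $i$ satisfies
$$\mu_i\le\sum_{j\ne i}c_j\mu_j. \tag{3}$$
Put $T=\sum_jc_j\mu_j$, which is positive because O1 forces some $m_j>2$. If (3) fails for all $i$, then $\mu_i>T/(1+c_i)$ for all $i$. Multiplying by $c_i$ and summing gives
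$$1>\sum_i\frac{c_i}{1+c_i}=\frac12\Big(q-\sum_i\frac1{m_i-1}\Big),$$
which contradicts O1. If $H$ is strict, the same computation gives an $i$ for which (3) is strict.

Let $S$ be the vertex set of path $i$, including its ends. Remove a lightest edge of this path and let $U$ be the part containing $y$. Then $w(U,S\setminus U)=\mu_i$. Set $b=0$ on $S$.

Consider another path $j$, with $m=m_j$ edges whose weights, from $x$ to $y$, are $w_1,\dots,w_m$. Put
$$\pi_r=\tfrac12\,(1-c_j\mu_j/w_r)\in[1/m,\,1/2].$$
Lay consecutive intervals of lengths $\pi_1,\dots,\pi_m$ on the real line. Let $I$ be the set of indices of the intervals that meet a uniformly shifted copy of $\mathbb Z$. Then $P(r\in I)=\pi_r$. The total length lies between $1$ and $m/2$, so $1\le|I|\le\lceil m/2\rceil\le m-1$ almost surely.

Walking from $x$ to $y$, let $b$ increase by $1/|I|$ on the edges in $I$ and decrease by $1/(m-|I|)$ on the others. It returns to $0$ at $y$. The flow on edge $r$, directed towards $y$, is $w_r(1-2\pi_r)=c_j\mu_j$, which does not depend on $r$. This proves the first two properties. The third is (3).

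*Case O2.* By Foster's theorem, some edge $e=xy$ has $w_eR_e\le(k-1)/|E(H)|\le1/2$, and $w_eR_e<1/2$ if $H$ is strict. Let $\phi\in[0,1]^{V(H)}$ be the potential with $\phi_x=1$ and $\phi_y=0$ that is harmonic elsewhere, taken to be zero on other components. The current entering $y$ through edges other than $e$ is $1/R_e-w_e\ge w_e$. Take $S=\{x,y\}$ and $U=\{y\}$. It suffices to construct $b$, constant on $S$ and without other ties, such that
$$\mathbb E\,\mathrm{sign}(b_h-b_{h'})=\phi_h-\phi_{h'}\qquad\text{for all edges }hh'\ne e. \tag{4}$$

Draw $\tau$ uniformly in $(0,1)$ and let $T=\{h:\phi_h>\tau\}$, so that $x\in T$ and $y\notin T$. Split $T\setminus\{x\}$ into the neighbors $T_1$ of $y$ and the rest $T_2$. Split $T^c\setminus\{y\}$ into the neighbors $T_3$ of $x$ and the rest $T_4$. With equal probabilities, order the values of $b$ in one of the following two ways, using a uniformly random order inside each $T_i$:
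$$T_2>T_1>T_4>S>T_3\qquad\text{or}\qquad T_1>S>T_2>T_3>T_4 .$$

Since $H$ has no triangle, the neighbors of $x$ other than $y$ lie in $T_2\cup T_3$, and the neighbors of $y$ other than $x$ lie in $T_1\cup T_4$. Both orders place $T_1\cup T_2$ above $T_3\cup T_4$, place $x$ above $T_3$, and place $T_1$ above $y$. They disagree on the pairs $(T_1,T_2)$, $(T_3,T_4)$, $(x,T_2)$ and $(y,T_4)$. Given $\tau$, the mean sign on an edge $hh'\neq e$ is therefore $\mathbf 1_T(h)-\mathbf 1_T(h')$. Averaging over $\tau$ gives (4). ∎

For a full-support $\beta$ and $\psi\in\mathbb R^{p+1}$, define
$$D_1(\beta,\psi)=\sum_{j\in V}a_j\,\mathrm{sign}(\beta_j)\,\psi_j,$$
$$D_2(\beta,\psi)=\sum_{j\ell\in E}w_{j\ell}\,\mathrm{sign}(\beta_j-\beta_\ell)(\psi_j-\psi_\ell)+\sum_{j\ell\in E:\ \beta_j=\beta_\ell}w_{j\ell}|\psi_j-\psi_\ell| .$$
These quantities depend on $\beta$ only through its pattern. For small $t>0$,
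$$\mathrm{pen}(\beta+t\psi)=\mathrm{pen}(\beta)+t\{\lambda_1D_1(\beta,\psi)+\lambda_2D_2(\beta,\psi)\}. \tag{5}$$

**Lemma 7.** *Suppose that $G$ has an obstruction with $k$ vertices as an induced minor, and fix the weights. There are a subspace $L\subset\mathbb R^{p+1}$ and a vector $u\notin L$ with the following property. For every $\psi\in u+L$, there is a vector $\beta^\circ$, with zero intercept and other entries in $\{\pm1,\dots,\pm(k+2)\}$, such that*
$$L(\beta^\circ)=L,\qquad D_1(\beta^\circ,\psi)\le0,\qquad D_2(\beta^\circ,\psi)\le0 .$$
*The last inequality can be taken strict if the obstruction is strict.*

*Proof.* Give each edge $hh'$ of the obstruction the weight $w(V_h,V_{h'})$, and apply Lemma 6. Let $\tilde S$ and $\tilde U$ be the unions of the sets $V_h$ over $S$ and over $U$. Let $O$ be the set of vertices outside all the $V_h$.

Define a random vector $\beta$ as follows. Set $\beta_0=0$ and $\beta_j=b_h+1$ for $j\in V_h$. On $O$, give $\beta$ a single value, equal to $1$ or $k+2$ with equal probabilities and independent of $b$.

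Every realization has the same fused groups: $\tilde S$, the sets $V_h$ with $h\notin S$, and the connected components of $O$. Hence $L=L(\beta)$ is not random. Put $u=\mathbf 1_{\tilde U}$, which is not in $L$.

Consider the flow $w_{j\ell}\,\mathbb E\,\mathrm{sign}(\beta_j-\beta_\ell)$ on $G$, and let $g_j$ be its net outflow at $j$. This flow vanishes on every edge that touches $O$. By Lemma 6, its net outflow from each $V_h$ with $h\notin S$ is zero. As the $g_j$ sum to zero, the net outflow from $\tilde S$ is also zero. Thus $\sum_jg_jv_j=0$ for all $v\in L$.

Vectors in $L$ are also constant across fused edges. For every $\psi\in u+L$ we therefore have
$$\mathbb E\,D_2(\beta,\psi)=\sum_{j\in\tilde U}g_j+w(\tilde U,\tilde S\setminus\tilde U)\le0,$$
by the third property in Lemma 6, and the inequality is strict for a strict obstruction.

Choose a realization for which $D_2$ is at most its mean. If $D_1\le0$, take it as $\beta^\circ$. Otherwise subtract $k+3$ from every coordinate in $V$. This makes all these coordinates negative, so it reverses the sign of $D_1$ and changes neither $D_2$ nor $L$. ∎

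### 6.2 Proof of Theorem 1

Take $L$ and $u$ from Lemma 7. By projecting $Zu$ on $ZL$, choose $\psi\in u+L$ such that $Z\psi$ is orthogonal to $ZL$. Let $\beta^\circ$ be the vector given by Lemma 7 for this $\psi$, and set $\beta^*=\rho\beta^\circ$.

Suppose that, for some $\lambda_1,\lambda_2\geq0$, a minimizer $\hat\beta$ has the pattern of $\beta^*$. Then $\hat\beta-\beta^*\in L$, so
$$\langle Z\psi,Y-Z\hat\beta\rangle=\sigma\langle Z\psi,\epsilon\rangle .$$
By (5) and Lemma 7, for small $t>0$,
$$(J+\mathrm{pen})(\hat\beta+t\psi)-(J+\mathrm{pen})(\hat\beta)\le-t\sigma\langle Z\psi,\epsilon\rangle+\tfrac12t^2\|Z\psi\|^2 .$$

If $Z\psi=0$, then $\hat\beta+t\psi$ is also a minimizer. It is not in $L$, so it has another pattern, and $\mathcal R$ cannot occur.

If $Z\psi\neq0$, optimality of $\hat\beta$ forces $\langle Z\psi,\epsilon\rangle\le0$. This event does not involve the tuning parameters and has probability 1/2. ∎

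### 6.3 Proof of Theorem 2

Take $L$ and $u$ from Lemma 7. For a positive definite matrix $A$, let $\psi(A)$ be the unique $\psi\in u+L$ with $\psi^TAv=0$ for all $v\in L$. It depends continuously on $A$.

Apply Lemma 7 to $\psi(\Sigma)$. It gives $\beta^\circ$ with $D_1\le0$ and $D_2<0$. By continuity, there is a convex neighborhood $\mathcal N$ of $\Sigma$, on which all eigenvalues are at least some $c>0$, such that
$$\lambda_1D_1(\beta^\circ,\psi(A))+\lambda_2D_2(\beta^\circ,\psi(A))\le0\quad\text{for }A\in\mathcal N,\ 0\le\lambda_1\le K\lambda_2. \tag{6}$$
We have $\nabla^2J(0)=Z^TZ/4$. By AL, there is $r>0$ such that $4\nabla^2J(\beta)/n\in\mathcal N$ for all $\|\beta\|\le r$ and all large $n$.

Set $\beta^*=\rho\beta^\circ$. Then $\|\nabla J(0)\|\le c'n\rho+O_P(\sqrt n)$, where $c'$ does not depend on $\rho$. On the sphere $\|\beta\|=r$,
$$J(\beta)-J(0)\ge cnr^2/8-r\|\nabla J(0)\| .$$
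Fix $\rho$ so small that $c'\rho<cr/16$ and $\|\beta^*\|<r$. By convexity, with probability tending to one, the set $\{J\le J(0)\}$ lies in the ball of radius $r$. This set contains the penalized minimizers for all tuning parameters. It also contains the minimizer $\tilde\beta$ of $J$ over $L$.

Work on this event, and suppose that $\hat\beta$ has the pattern of $\beta^*$ for some $\lambda_1\le K\lambda_2$. Put
$$A=\frac4n\int_0^1\nabla^2J\big(\tilde\beta+t(\hat\beta-\tilde\beta)\big)\,dt\in\mathcal N,\qquad\psi=\psi(A).$$
Since $\hat\beta-\tilde\beta\in L$ and $\nabla J(\tilde\beta)$ is orthogonal to $L$,
$$\psi^T\nabla J(\hat\beta)=\psi^T\nabla J(\tilde\beta)=u^T\nabla J(\tilde\beta).$$
Optimality of $\hat\beta$ in the direction $\psi$, together with (5) and (6), gives $u^T\nabla J(\tilde\beta)\ge0$. This condition does not involve the tuning parameters.

Finally, let $\psi_n=\psi(4\nabla^2J(\beta^*)/n)$. These vectors are bounded and bounded away from zero. Under AL we have $\tilde\beta-\beta^*=O_P(n^{-1/2})$, and the third derivatives of $J$ are $O(n)$. A Taylor expansion yields
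$$u^T\nabla J(\tilde\beta)=\psi_n^T\nabla J(\tilde\beta)=\psi_n^T\nabla J(\beta^*)+O_P(1).$$
The leading term is a sum of independent, bounded, centered variables, with variance of order $n$. By the central limit theorem, $P(u^T\nabla J(\tilde\beta)\ge0)\to1/2$. ∎

### 6.4 A lemma on the designs $C_{a,w}$

Add to $G$ a ground vertex $o$, joined with weight $a_j$ to each $j$ with $a_j>0$, and call the resulting network $\hat G$. Under A2 the intercept decouples from the other coefficients, so we drop it and work in $\mathbb R^p$.

Orient the edges of $\hat G$ arbitrarily. For an edge $f=j\ell$ with weight $w_f$, define $d_f$ by $d_f^T\beta=\beta_j-\beta_\ell$, with the convention $\beta_o=0$. Then $C_{a,w}=\sum_fw_fd_fd_f^T$.

Suppose that $\hat G$ is connected, and write $C=C_{a,w}$. The unit electrical flow between the ends of an edge $e$ is $F^e_f=w_fd_f^TC^{-1}d_e$. Put $\Lambda_e=\sum_f|F_f^e|$.

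**Lemma 8.** *Suppose that $\hat G$ is connected and that $\Lambda_e<2$ for all its edges. Take the model, design and tuning of Theorem 3. Then, for every $\beta^*$, the estimate $\hat\beta$ is consistent, and with probability tending to one $\mathrm{sign}(d_f^T\hat\beta)=\mathrm{sign}(d_f^T\beta^*)$ for all edges $f$ of $\hat G$.*

*Proof.* First take a vector $\beta$ with $d_f^T\beta\neq0$ for all $f$. Let $s_f$ be the signs of these numbers, and put $z_s=\sum_fw_fs_fd_f$. We claim that
$$s_e\,d_e^TC^{-1}z_s>0\qquad\text{for every edge }e. \tag{7}$$
We may orient $e=j\ell$ so that $\beta_j>\beta_\ell$. The left side is then $\sum_fs_fF^e_f$. An electrical flow has no directed cycle. Hence $F^e$ is a mixture of paths from $j$ to $\ell$ that follow the direction of the current, and their mean length is $\Lambda_e$. On each path, $\beta$ decreases at least once. A path of length $m$ thus contributes at least $1-(m-1)=2-m$. The sum is at least $2-\Lambda_e$, which proves (7).

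Now fix $\beta^*$. Let $E_0=\{f:d_f^T\beta^*=0\}$, let $N$ be the span of the $d_f$ with $f\in E_0$, and put $L=N^\perp$. Let $\mathcal S$ be the set of sign vectors without zero entries that occur arbitrarily close to $\beta^*$. For $s\in\mathcal S$, let $y_s$ be the orthogonal projection of $C^{-1}z_s$ on $N$.

Any nonzero $v\in N$ can be written as $\sum_{f\in B}c_fd_f$, with $B\subset E_0$, linearly independent $d_f$ and nonzero $c_f$. By independence, some $s\in\mathcal S$ has $s_f=\mathrm{sign}(c_f)$ on $B$. Then (7) gives $v^Ty_s>0$.

It follows that $0$ is in the interior, within $N$, of the convex hull of the $y_s$. So $0$ is a convex combination of them with all coefficients positive. Let $\bar s$ be the same combination of the vectors $s$, and put $z=\sum_fw_f\bar s_fd_f$. Both signs occur in $\mathcal S$ on each edge of $E_0$. Hence
$$\bar s_f=\mathrm{sign}(d_f^T\beta^*)\ \text{ for }f\notin E_0,\qquad|\bar s_f|<1\ \text{ for }f\in E_0,\qquad C^{-1}z\in L .$$

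This is the strict irrepresentable condition, and the rest is the standard primal-dual argument. Let $\tilde\beta$ minimize $\frac12\|Y-X\beta\|^2+\lambda_nz^T\beta$ over $L$. Since $X^T\epsilon/\lambda_n\to0$ in probability, $n(\tilde\beta-\beta^*)/\lambda_n$ converges in probability to $-C^{-1}z$. In particular, $\tilde\beta$ is consistent, and it has the required signs with probability tending to one.

Moreover, $X^T(Y-X\tilde\beta)/\lambda_n-z$ lies in $N$ and tends to zero in probability. It can be absorbed by changing the $\bar s_f$ with $f\in E_0$ by $o_P(1)$, which keeps them in $(-1,1)$ with probability tending to one. Then $\tilde\beta$ satisfies the optimality conditions of the penalized problem. That problem is strictly convex for large $n$, so $\hat\beta=\tilde\beta$. ∎

### 6.5 Proof of Theorem 3

By Lemma 8, it suffices to prove the following statement. For every cactus and every $\kappa\in(0,1]$, there are positive weights such that
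$$\Lambda_e<2\ \text{ for }e\in E,\qquad\Lambda_{jo}<1+\kappa\ \text{ for }j\in V. \tag{8}$$

We use induction on $p$. For a single vertex, $\Lambda_{jo}=1$. A larger cactus is obtained from a smaller one $G'$ by attaching, at some vertex $r$, either an edge $rv_1$ or a cycle $r,v_1,\dots,v_m,r$.

Set $\alpha=4/\kappa$. Give the new edges of $G$ the weight $\varepsilon$, and give the new ground edges the weight $\alpha\varepsilon$. On $G'$, use weights that satisfy (8) with a parameter $\kappa'$ to be chosen below.

The old and new parts of $\hat G$ share only the vertices $r$ and $o$. As $\varepsilon\to0$, the values $\Lambda_e$ of the old edges converge to their values in $\hat G'$.

For a new edge $e$, the old part carries a multiple $\nu$ of its own unit flow from $r$ to $o$. The resistance of the old part becomes negligible compared with the resistances of the new edges. In the limit, the flow on the new edges is therefore that of the network with weights $1$ and $\alpha$ in which $r$ and $o$ are both held at potential zero. Let $\Lambda_e^*$ be the $\ell_1$ norm of this limiting flow on the new edges, plus the limiting value of $|\nu|$. This number depends only on $\alpha$ and on the attached edge or cycle. Since $|\nu|\le1$,
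$$\lim_{\varepsilon\to0}\Lambda_e\le\Lambda_e^*+\kappa' .$$

It remains to compute $\Lambda_e^*$. For an attached edge, the potential of $v_1$ is $\phi=1/(1+\alpha)$. This gives $\Lambda^*_{v_1o}=1+\phi$ and $\Lambda^*_{v_1r}=2-\phi$.

For an attached cycle, let $\phi_t$ be the potential of $v_t$, with $\phi_0=\phi_{m+1}=0$. Away from the source and the sink we have $\phi_{t-1}+\phi_{t+1}=(2+\alpha)\phi_t$. From each end of the path $v_1,\dots,v_m$ to the nearest terminal, the potential is thus a multiple of a positive increasing sequence. There are three cases.

*Source $v_i$, sink $o$.* The potential is positive and has its maximum $\phi_i\le1/\alpha$ at $v_i$. The cycle edges carry $2\phi_i$ in total, the new ground edges carry $1-\phi_1-\phi_m$, and $|\nu|=\phi_1+\phi_m$. Hence $\Lambda^*_e=1+2\phi_i\le1+\kappa/2$.

*Source $v_1$, sink $r$* (the edge $v_mr$ is symmetric). The potential is the same as in the first case with $i=1$, but now $|\nu|=1-\phi_1-\phi_m$. Hence
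$$\Lambda_e^*=2\phi_1+2(1-\phi_1-\phi_m)=2-2\phi_m<2 .$$

*Source $v_i$, sink $v_{i+1}$.* The difference $\delta=\phi_i-\phi_{i+1}$ is positive, and the net current into $\{r,o\}$ is zero. Hence $\phi_i>0>\phi_{i+1}$. The cycle edges carry $2\delta$ in total. The new ground edges carry $1-\delta-\phi_1$ on the positive side and $1-\delta-|\phi_m|$ on the negative side. Also $|\nu|=\big|\phi_1-|\phi_m|\big|$. Hence
$$\Lambda_e^*=2-2\min(\phi_1,|\phi_m|)<2 .$$

Choose $\kappa'>0$ smaller than $\kappa/2$ and smaller than $2-\Lambda_e^*$ for every new edge $e$ of $G$. Then (8) holds for small $\varepsilon$. The assertion about the relaxed estimator follows because $L(\hat\beta)=L(\beta^*)$ whenever the patterns agree. ∎

### 6.6 Proof of Proposition 4

Take $a_j=1$ at one vertex and $a_j=0$ elsewhere. The single ground edge has $\Lambda=1$ and carries no current for the other edges. For a full-support signal, consistency gives the signs of all coefficients. By Lemma 8, it is thus enough to find weights with $\Lambda_e<2$ on $G$.

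*Theta graphs.* Put $c_i=1-2/m_i$, and give every edge of path $i$ the weight $w_i=1/(1+c_i)$. The hypothesis says that $\sum_ic_iw_i<1$. Since $1-c_iw_i=w_i$, we get
$$\sum_{j\ne i}c_jw_j<w_i. \tag{9}$$

Let $e$ lie on path $i$, and put $\gamma=\sum_{j\neq i}w_j/m_j$. By the series and parallel laws, a fraction $\gamma/(m_i\gamma+w_i)$ of the current avoids $e$. The mean length of its route is $m_i-1+\sum_{j\ne i}w_j/\gamma$. Therefore
$$\Lambda_e=1+\frac{(m_i-2)\gamma+\sum_{j\ne i}w_j}{m_i\gamma+w_i}.$$
This is less than 2 exactly when $\sum_{j\neq i}w_j-2\gamma<w_i$, which is (9).

*Triangle-free graphs.* Start from $K_{3,3}$ with unit weights. The unit flow across an edge puts $5/9$ on that edge, $2/9$ on each of the four adjacent edges, and $1/9$ on each of the other four. So $\Lambda_e=17/9$.

Fix two vertices $x,y$ on the same side. Add $k-6$ vertices, each joined to $x$ and $y$ by edges of weight $\varepsilon$. The graph is bipartite and has $2k-3$ edges. For small $\varepsilon$, the old edges still have $\Lambda_e<2$.

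Consider a new edge $vx$. The graph without $v$ is symmetric under the exchange of $x$ and $y$, so its electrical flow from $y$ to $x$ uses only paths of length two. Let $R>0$ be the corresponding effective resistance. The edge $vx$ carries the fraction
$$\tau=\frac{1/\varepsilon+R}{2/\varepsilon+R}>\frac12$$
of the current, and the rest follows paths of length three. Hence $\Lambda_{vx}=\tau+3(1-\tau)<2$. The edge $vy$ is symmetric. ∎

### 6.7 Proof of Corollary 5

Cacti are recoverable by Theorem 3. For the rest of the first statement we use a result from graph theory.

Let $K_4^-$ be the complete graph on four vertices with one edge removed. A *$K$-fat model* of $K_4^-$ in $G$ consists of a connected set $V_h$ for each vertex $h$ and a path from $V_h$ to $V_{h'}$ for each edge $hh'$. Any two of these nine objects must be at distance at least $K$ in $G$, except for the path of an edge and the set of one of its ends.

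The following theorem is due to Fujiwara and Papasoglu (2023); we use the form given by Albrechtsen et al. (2024). *For each $K$ there is $K'$ such that every graph without a $K$-fat model of $K_4^-$ has a $K'$-quasi-isometry to a graph without a $K_4^-$ minor.* The connected graphs without a $K_4^-$ minor are the cacti.

Suppose that $G$ has a 4-fat model. Let $x,y$ be the two vertices of degree three in $K_4^-$. The three routes from $x$ to $y$ give three connected sets $W_1,W_2,W_3$, each the union of the paths and the intermediate vertex set, if any, along one route. Each $W_i$ meets $V_x$ and $V_y$, and the $W_i$ are at distance at least four from one another.

In the subgraph induced by $V_x\cup V_y\cup W_i$, take a shortest path from $V_x$ to $V_y$. Its length $m_i$ is at least four. By minimality it has no chord, only its first inner vertex has a neighbor in $V_x$, and only its last inner vertex has a neighbor in $V_y$. The sets $V_x$ and $V_y$ and the inner vertices of the three paths thus exhibit $\Theta(m_1,m_2,m_3)$ as an induced minor. It satisfies O1, so $G$ is not recoverable by Theorem 1. A recoverable graph therefore has no 4-fat model, and the first statement follows from the cited theorem with $K=4$.

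For the second statement, a connected graph that is not a cactus contains two vertices joined by three internally disjoint paths. After the subdivision, these paths form an induced theta graph with all lengths at least four, and Theorem 1 applies. A subdivision of a cactus is a cactus, and Theorem 3 applies. ∎
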